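# THE PRICE OF A SECOND METRIC IN PROJECTION METHODS FOR CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a solvable convex problem with Lipschitz gradient in Hilbert space, gradient projection has bounded iterates and error $O(1/k)$. We ask whether the two-metric projection method of Gafni and Bertsekas keeps these properties when both of its metrics are held fixed. For every pair of distinct, equivalent Hilbert norms on an infinite dimensional space, even if the inner products differ by a form of rank one, we construct a problem on which the iterates tend to infinity and the error has exact order $k^{-\gamma}$ with $\gamma<1$. For nonproportional metrics, the tolerance for nearly active constraints must be a sufficiently small multiple of the residual, and the method then uses the exact active sets. For proportional metrics every positive tolerance is covered. We also prove a polynomial upper bound over any closed convex set. For box constraints, when one squared norm lies between the other and $\kappa$ times the other, the best exponent is exactly $[1+(\sqrt\kappa-1)^2/(2\sigma\sqrt\kappa)]^{-1}$, where $\sigma$ is the Armijo constant.

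**Key words.** two-metric projection, gradient projection, convex optimization, rate of convergence, lower bounds

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

where $X$ is a closed convex subset of a real Hilbert space $H$. We assume throughout:

**(A)** $f:H\to R$ is convex, $\nabla f$ is Lipschitz continuous with constant $L$, and (1) has a solution $x^*$.

The gradient projection method of Goldstein [1] and Levitin and Polyak [2] has two guarantees that need neither compactness nor strong convexity. With suitable stepsizes its iterates converge weakly [3], and the error $\Delta_k=f(x_k)-f(x^*)$ is $O(1/k)$ [4]. Any equivalent Hilbert metric will do, provided it defines both the gradient and the projection.

Gafni and Bertsekas [5], extending [6], showed how to project in one metric and differentiate in another. They split the negative gradient along a pair of polar cones and scale only one of the two parts. They proved that limit points are critical, and that on nondegenerate finite dimensional polyhedral problems the method eventually acts as an unconstrained method on the optimal face. Neither result says whether limit points exist, or how fast the cost falls in the meantime.

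We examine whether the two classical guarantees can be added to their theory. We take the setting that looks most favorable: the second inner product is $\langle x,By\rangle$, where $B$ is a bounded, positive, invertible, self-adjoint operator that *never changes*. Either metric by itself would then give both guarantees.

The answer is negative. *In infinite dimension, the method has bounded iterates, or error $O(1/k)$, on all problems and for all tolerances of the form* (3) *below only if $B=I$.* A rank-one perturbation of $I$, however small, destroys both properties. So does a change of scale.

A polynomial rate does survive. Let $\sigma$ be the constant in the Armijo test, and put

$$\omega=\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa},\qquad \gamma^*=\frac1{1+\omega/\sigma}. \tag{2}$$

If the constraints are of box type and $I\le B\le\kappa I$ or $\kappa^{-1}I\le B\le I$, then $\Delta_k=O(k^{-\gamma^*})$. No larger exponent is valid, even when $B$ is a multiple of $I$. For example, with $B=I/2$ and $\sigma=10^{-4}$, the error on the nonnegative cone of $L^2$ can be of order $k^{-0.002}$, although every unit step is accepted.

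The closest earlier rate results concern methods with one metric that varies from step to step. Combettes and Vũ [7] obtain convergence under a summability condition on the changes of metric. Bonettini and Prato [8] obtain convergence and the rate $O(1/k)$ under a summability condition on the deviations from the identity. Our examples show that no such condition on the changes of $B$ can suffice with two metrics. For two-metric methods, Xie and Wright [9] and Wu and Xie [10] bound the work needed to find approximately stationary points under bound constraints. Vernimmen and Glineur [11] give worst-case gradient norm bounds for descent with adversarial relative errors. In our examples there is no adversary once the problem is chosen.

Prescribing a trajectory and then fitting a convex function to it is a familiar technique; see Taylor, Hendrickx and Glineur [12] and Bolte and Pauwels [13]. Paths that slide through infinitely many orthogonal directions appear in Hundal's example [14] for alternating projections. From [5] we use the monotonicity lemma for the projection arc and the argument for descent.

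Section 2 states the algorithm and proves the upper bound. Section 3 gives the matching example with proportional metrics. Section 4 treats all nonproportional pairs by a different mechanism. Section 5 combines these results and draws consequences in finite dimension.

We write $p_k\asymp q_k$ if $p_k/q_k$ lies between two positive constants. The letters $c$ and $K$ denote positive constants that are independent of the running indices and may change from line to line.

## 2. The algorithm and an upper bound

Let $X=\{x\mid\langle a_i,x\rangle\le b_i,\ i\in\mathcal I\}$, and let $P$ denote projection on $X$. All projections are taken in the norm of $H$. Fix $\beta\in(0,1)$, $\sigma\in(0,1/2)$, $\varepsilon_0>0$ and $\vartheta\in(0,1]$. Define the residual and the tolerance by

$$r(x)=\|x-P(x-\nabla f(x))\|,\qquad \varepsilon(x)=\min\{\varepsilon_0,\vartheta r(x)\}. \tag{3}$$

Every such tolerance is admissible in [5, §3], and $\vartheta=1$ is the choice in [5, §4].

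If $x=x_k$ is optimal, the method stays there. Otherwise it forms

$$I_x=\{i\mid \langle a_i,x\rangle\ge b_i-\varepsilon(x)\|a_i\|\},\qquad C_x=\{z\mid\langle a_i,z\rangle\le0,\ i\in I_x\}.$$

Let $d$ be the projection of $-\nabla f(x)$ on $C_x$, and let $d^+=-\nabla f(x)-d$. This is the unique decomposition of $-\nabla f(x)$ into orthogonal vectors lying in $C_x$ and in its polar cone. Put

$$F_x=\{z\in C_x\mid\langle z,d^+\rangle=0\},$$

and let $\Gamma_x$ be the closed span of $F_x$. With $\Pi$ the projection on $\Gamma_x$, the scaling operator is

$$D=(\Pi B|_{\Gamma_x})^{-1}. \tag{4}$$

Thus $-Dd$ is the gradient, in the second metric, of the restriction of $f$ to $x+\Gamma_x$. Let $u$ be the projection of $Dd$ on $F_x$, and define

$$x(\alpha)=P(x+\alpha(u+d^+)),\qquad e=\frac{x(\alpha)-x}{\alpha}-u,\qquad Q(\alpha)=\alpha\big(\langle d,Dd\rangle+\|e\|^2\big).$$

The next iterate is $x(\alpha_k)$, where $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ satisfying

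$$f(x)-f(x(\alpha))\ge\sigma Q(\alpha). \tag{5}$$

This is algorithm (62)–(73) of [5] with the choice (4).

Choose $0<\lambda_1\le1\le\lambda_2$ such that $\lambda_1I\le B^{-1}\le\lambda_2I$. Then $\lambda_1I\le D\le\lambda_2I$ on $\Gamma_x$, which is the only property of $D$ used in this section. Put $\kappa=\lambda_2/\lambda_1$ and $\bar\lambda=\sqrt{\lambda_1\lambda_2}$, and define $\omega$ by (2). Since $\|u\|^2\le\|Dd\|^2\le\lambda_2\langle d,Dd\rangle$, we have

$$\|x(\alpha)-x\|^2\le2\lambda_2\alpha Q(\alpha),\qquad \alpha(\|d\|^2+\|u\|^2+\|e\|^2)\le KQ(\alpha). \tag{6}$$

We say that the constraints are of *box type* if $H$ is an $L^2$ space and both $X$ and the cones $C_x$ are described by pointwise bounds, possibly infinite. Coordinate bounds in $R^n$ or $\ell^2$ are of this type. Set

$$\nu=\omega/\sigma\ \text{ for constraints of box type},\qquad \nu=2\omega/\sigma\ \text{ otherwise}.$$

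Our first lemma compares the two-metric step with a gradient projection step.

**LEMMA 1.** *Let $x\in X$ be nonoptimal and let $\alpha>0$.*

a) *The point $w=P(x-\bar\lambda\alpha\nabla f(x))$ satisfies*

$$\|x(\alpha)-w\|^2\le2\bar\lambda\alpha\nu\sigma Q(\alpha).$$

b) *If $\|x(\alpha)-x\|<\varepsilon(x)$, then $\langle\nabla f(x),x-x(\alpha)\rangle\ge Q(\alpha)$.*

*Proof.* a) For $\lambda\in[\lambda_1,\lambda_2]$,

$$(\lambda-\bar\lambda)^2-2\bar\lambda\omega\lambda=(\lambda-\lambda_1)(\lambda-\lambda_2)\le0.$$

Since $\bar\lambda d\in F_x$ and projection is nonexpansive, it follows that

$$\|u-\bar\lambda d\|^2\le\|Dd-\bar\lambda d\|^2\le2\bar\lambda\omega\langle d,Dd\rangle,\qquad(1-\bar\lambda)^2\le2\bar\lambda\omega. \tag{7}$$

The vector $d^+-e$ is normal to $X$ at $x(\alpha)$. Hence $x(\alpha)=P(x(\alpha)+\bar\lambda\alpha(d^+-e))$. Comparison with $w=P(x+\bar\lambda\alpha(d+d^+))$ gives

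$$\|x(\alpha)-w\|\le\alpha\|(u-\bar\lambda d)+(1-\bar\lambda)e\|. \tag{8}$$

By (7), the square of the right side is at most $4\bar\lambda\omega\alpha Q(\alpha)$. This proves the general case.

For constraints of box type, projection on $X$ and on $C_x$ acts pointwise, and (8) holds pointwise. Almost everywhere $dd^+=0$ and $ud^+\le0$. Since $\langle u,d^+\rangle=0$, also $ud^+=0$. So where $d^+\ne0$ we have $u=d=0$ and

$$|x(\alpha)-w|\le\alpha|1-\bar\lambda||e|.$$

Where $d^+=0$, nonexpansiveness gives $|x(\alpha)-w|\le\alpha|u-\bar\lambda d|$ directly. Squaring, integrating and using (7), we obtain the bound $2\bar\lambda\omega\alpha Q(\alpha)$.

b) We follow [5, Proposition 1]. Points within distance $\varepsilon(x)$ of $x$ satisfy every constraint outside $I_x$. Therefore, for small $t>0$, both $x(\alpha)+td$ and $(1-t)x(\alpha)+t(x+\alpha u)$ lie in $X$. Testing the normal $d^+-e$ against these points gives

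$$\langle d,e\rangle\ge0,\qquad\langle d^+,e\rangle\ge\|e\|^2.$$

Also $u+d\in F_x$, so $\langle d,u\rangle\ge\langle d,Dd\rangle$. Thus $\alpha\langle d+d^+,u+e\rangle\ge Q(\alpha)$. Q.E.D.

**PROPOSITION 1.** *Under Assumption* (A), *the sequence $\Delta_k^\nu\|x_k-x^*\|^2$ is bounded, and*

$$\Delta_k=O(k^{-1/(1+\nu)}).$$

*In particular, if $B=I$, the iterates are bounded and $\Delta_k=O(1/k)$.*

*Proof.* We may assume that no iterate is optimal. Put $R_k=\|x_k-x^*\|$ and $\delta_k=\Delta_k-\Delta_{k+1}$. Write $x=x_k$, $\alpha=\alpha_k$ and $Q=Q(\alpha_k)$, so that $\sigma Q\le\delta_k$.

We first show that

$$\delta_k\ge c\,\varepsilon(x_k)^2. \tag{9}$$

By [5, Lemma 1a], the ratio $\|P(x+tz)-x\|/t$ is nonincreasing in $t>0$ for all $x\in X$ and $z\in H$. By Lemma 1b), (6) and the Lipschitz condition, a trial step $t\le(1-\sigma)/(L\lambda_2)$ passes (5) whenever $\|x(t)-x\|<\varepsilon(x)$. Let $\bar\alpha=\min\{1,\beta(1-\sigma)/(L\lambda_2)\}$.

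If $\alpha<\bar\alpha$, the step $\alpha/\beta$ was rejected, so $\|x(\alpha/\beta)-x\|\ge\varepsilon(x)$. Then $\|x(\alpha)-x\|\ge\beta\varepsilon(x)$, and (9) follows from (6). If $\alpha\ge\bar\alpha$, then (9) follows from

$$\alpha r(x)\le\|P(x-\alpha\nabla f(x))-x\|\le\|x(\alpha)-x\|+\alpha\|u-d\|\le K\sqrt{\alpha Q}.$$

Next we bound the growth of $R_k$. Let $w$ be as in Lemma 1a). By (6),

$$\langle\nabla f(x),x-x_{k+1}\rangle\le\delta_k+\tfrac L2\|x_{k+1}-x\|^2\le K\delta_k.$$

Since $d^+-e$ is normal to $X$ at $x_{k+1}$, Lemma 1a) and (6) give

$$\langle\nabla f(x),x_{k+1}-w\rangle\le\langle d+e,w-x_{k+1}\rangle\le K\delta_k.$$

The projection inequality for $w$ and the convexity of $f$ now yield

$$\|w-x^*\|^2\le R_k^2+2\bar\lambda\alpha\langle\nabla f(x),x^*-w\rangle\le R_k^2-2\bar\lambda\alpha\Delta_k+K\delta_k. \tag{10}$$

Suppose $\nu>0$, and put $\tau=\nu\delta_k/\Delta_k$. By Lemma 1a), $\|x_{k+1}-w\|^2/\tau\le2\bar\lambda\alpha\Delta_k$. Therefore

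$$R_{k+1}^2\le(1+\tau)\left(\|w-x^*\|^2+\frac{\|x_{k+1}-w\|^2}{\tau}\right)\le\left(1+\frac{\nu\delta_k}{\Delta_k}\right)(R_k^2+K\delta_k).$$

If $\nu=0$, then $x_{k+1}=w$, and the same final bound follows from (10). Since $(1+\nu s)(1-s)^\nu\le1$ for $0\le s<1$, we obtain

$$\Delta_{k+1}^\nu R_{k+1}^2\le\Delta_k^\nu R_k^2+K\Delta_0^\nu\delta_k.$$

Summation proves the first assertion.

Finally, the projection inequality for $p=P(x-\nabla f(x))$ gives $\langle\nabla f(x),p-x^*\rangle\le r(x)R_k$. Hence

$$\Delta_k\le r(x)\big(\|\nabla f(x)\|+R_k\big)\le Kr(x)(1+R_k)\le Kr(x)\Delta_k^{-\nu/2}.$$

As $\Delta_k$ is bounded, (3) and (9) imply $\delta_k\ge c\Delta_k^{2+\nu}$. Consequently

$$\Delta_{k+1}^{-1-\nu}-\Delta_k^{-1-\nu}\ge(1+\nu)\delta_k\Delta_k^{-2-\nu}\ge c,$$

and the rate follows. Q.E.D.

## 3. Proportional metrics

In both of our examples the objective is the Moreau envelope [15] of a supremum of affine functions.

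**LEMMA 2.** *Let $\ell_0,\ell_1,\dots$ be affine functions on $H$ with uniformly bounded gradients $g_j$ and with $\ell_j(0)\le0$. Define*

$$\ell=\max\{0,\sup_j\ell_j\},\qquad f(x)=\min_y\left\{\ell(y)+\tfrac L2\|x-y\|^2\right\}.$$

*Then $f$ is convex, has an $L$-Lipschitz gradient, and satisfies $f\ge f(0)=0$. If $\ell_n=\ell$ at the point $x-g_n/L$, then*

$$\nabla f(x)=g_n,\qquad f(x)=\ell_n(x)-\frac{\|g_n\|^2}{2L}. \tag{11}$$

*Proof.* The function $\ell$ is convex and Lipschitz, with $\ell\ge\ell(0)=0$. The first assertions are therefore standard properties of its envelope. At $y=x-g_n/L$ we have $L(x-y)=g_n\in\partial\ell(y)$. So $y$ attains the minimum, which gives (11). Q.E.D.

Now let $B=\lambda^{-1}I$ with $\lambda\ne1$, so that $D=\lambda I$ at every iteration. Take $\lambda_1=\min\{1,\lambda\}$ and $\lambda_2=\max\{1,\lambda\}$, and define

$$T=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\psi(s)=\begin{cases}\lambda_2s,&s<0,\\ \lambda_1s,&s\ge0.\end{cases}$$

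Note that $T^2-1=2/\omega$. On a suitable box, the cone decomposition turns the method into the pointwise iteration $x\mapsto x-\psi(\nabla f(x))$. The next lemma, proved in Appendix A, provides a slow trajectory for this iteration.

**LEMMA 3.** *Let $1<t<T$ and $\gamma=(t^2-1)/(t^2+1)$. There are simple functions $y_k\ge0$ and $v_k$ in $L^2(0,1)$, and decreasing positive sequences $V_k$ and $s_k$, with the following properties.*

a) *$y_{k+1}=y_k-\psi(v_k)$, and $\sup_ky_k<\infty$ almost everywhere.*

b) *$\langle v_k,y_k\rangle=V_k$, $\|v_k\|^2=(T^2+1)s_k/\bar\lambda$, and*

$$V_k-V_{k+1}=(t^2-1)s_k,\qquad\langle v_k,\psi(v_k)\rangle=(T^2-1)s_k.$$

c) *If $L$ is sufficiently large, then for all $j\ne k$,*

$$\langle v_j,y_k-v_k/L\rangle\le V_k+\|v_k\|^2/L.$$

d) *$V_k\asymp k^{-\gamma}$, $s_k\asymp k^{-1-\gamma}$ and $\|y_k\|^2\asymp k^{1-\gamma}$.*

**PROPOSITION 2.** *Let $B=\lambda^{-1}I$ with $\lambda\ne1$, let $\kappa=\max\{\lambda,1/\lambda\}$, and let*

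$$\frac1{1+\omega/\sigma}<\gamma<\frac1{1+\omega}.$$

*There is a problem in $L^2(0,2)$ satisfying* (A), *with constraints of box type, and a starting point such that, for all $\beta$, $\varepsilon_0$ and $\vartheta$,*

$$\alpha_k=1,\qquad\Delta_k\asymp k^{-\gamma},\qquad\|x_k\|^2\asymp k^{1-\gamma}.$$

*If $\lambda>1$, the set $X$ is the cone of nonnegative functions.*

*Proof.* Put $t^2=(1+\gamma)/(1-\gamma)$. The condition on $\gamma$ says that

$$\sigma(T^2-1)<t^2-1<T^2-1.$$

Choose $\eta>0$ so small that

$$\sigma(T^2-1+2\eta/\lambda_1)<t^2-1. \tag{12}$$

Extend the functions of Lemma 3 by zero. Let $p_0,p_1,\dots$ be normalized indicators of disjoint subintervals of $(1,2)$. Put $\zeta_k=\sqrt{\eta s_k}\,p_k$ and

$$x_k=y_k+\zeta_k,\qquad g_k=v_k+\zeta_k/\lambda_1-\zeta_{k+1}/\lambda_2.$$

Then $x_{k+1}=x_k-\psi(g_k)$ and $\|g_k\|^2\le Ks_k$. The terms $\zeta_k$ supply the slack needed for smoothing.

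*The objective.* For $j\ne k$, the part of $g_j$ on $(1,2)$ has nonpositive inner product with $\zeta_k$. Its inner product with $g_k$ vanishes unless $|j-k|=1$, and is then at least $-\eta s_k/(\lambda_1\lambda_2)$. Lemma 3 therefore gives, with $K$ independent of $L$,

$$\langle g_j,x_k-g_k/L\rangle\le V_k+Ks_k/L\qquad(j\ne k),$$

$$\langle g_k,x_k-g_k/L\rangle\ge V_k+\eta s_k/\lambda_1-Ks_k/L.$$

For large $L$, Lemma 2 applies with $\ell_j=\langle g_j,\cdot\rangle$. It yields

$$\nabla f(x_k)=g_k,\qquad f(x_k)=V_k+\eta s_k/\lambda_1-\|g_k\|^2/(2L).$$

In particular $f(x_k)\asymp k^{-\gamma}$, and

$$f(x_k)-f(x_{k+1})\ge(t^2-1-K/L)s_k. \tag{13}$$

*The constraints.* If $\lambda>1$, let $X=\{x\ge0\}$. Represent it by the inequalities $\int_Ex\ge0$, where $E$ ranges over the sets of positive measure. Let $x\in X$ be nonoptimal. By the Cauchy–Schwarz inequality, $E\in I_x$ whenever $\|x1_E\|\le\varepsilon(x)$. Every set of positive measure contains such an $E$, so $C_x=\{z\ge0\}$.

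If $\lambda<1$, let $\bar x=\sup_kx_k$, which is finite almost everywhere, and let $X=\{x\le\bar x\}$. Represent it by the inequalities $\int_Ex\le\int_E\bar x$, over the sets $E$ of positive measure on which $\bar x$ is bounded. The same argument gives $C_x=\{z\le0\}$.

In both cases the constraints are of box type, and $X$ contains all the $x_k$ and the minimizer $0$.

*The iteration.* At $x_k$ we have $u=\lambda d$, and in both cases $\lambda d+d^+=-\psi(g_k)$. The unit step therefore leads to $x_{k+1}$, with $e=d^+$ and

$$Q(1)=\langle g_k,\psi(g_k)\rangle\le(T^2-1+2\eta/\lambda_1)s_k.$$

By (12) and (13), this step passes (5) if $L$ is large. The estimate for $\|x_k\|$ follows from Lemma 3d). Q.E.D.

Propositions 1 and 2 show that $\gamma^*$ is the best exponent for constraints of box type in each of the classes $I\le B\le\kappa I$ and $\kappa^{-1}I\le B\le I$.

## 4. Nonproportional metrics

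The preceding example depends on constraints that are treated as active although they are not. We now show that when the metrics are not proportional, the rate deteriorates even with exact active sets. The iterates will follow a polygonal line, each edge of which lies in one facet of $X$. The polygon is constructed in Appendix B.

**LEMMA 4.** *Let $H$ be infinite dimensional, and suppose that $B$ is not a multiple of $I$. There exist $\mu>1$ and vectors $Z_n,a_n$, $n\ge0$, with the following properties. Put $U_n=Z_{n+1}-Z_n$, let $W_n$ be the projection of $BU_n$ on $a_n^\perp$, and put*

$$G_n=-W_n-(\mu-1)\mu^na_n.$$

a) *$\|a_n\|\asymp1$, $\|U_n\|\asymp\mu^n$, and $\|x\|\asymp\mu^n$ for $x\in[Z_n,Z_{n+1}]$.*

b) *$\langle a_n,U_n\rangle=0$, and $\langle a_n,Z_n-y\rangle\ge c\mu^n$ for $y=0$ and for $y=Z_j$, $j\notin\{n,n+1\}$.*

c) *$\langle G_n,Z_{n+1}-y\rangle\ge c\mu^{2n}$ for $y=0$ and for $y=Z_j$, $j\ge n+2$.*

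d) *$\langle a_{n-1},W_n\rangle<0$ for $n\ge1$.*

No such polygon exists when $B=I$. In that case b) and c) with $y=0$ give $\langle U_n,Z_{n+1}\rangle<0$, and hence $\|Z_{n+1}\|<\|Z_n\|$.

**PROPOSITION 3.** *Let $H$ be infinite dimensional, and suppose that $B$ is not a multiple of $I$. There exist $\gamma\in(0,1)$, $\vartheta_0>0$, a problem satisfying* (A), *and a starting point such that, for all $\beta$, $\sigma$, $\varepsilon_0$ and all $\vartheta\le\vartheta_0$,*

$$\Delta_k\asymp k^{-\gamma},\qquad\|x_k\|^2\asymp k^{1-\gamma}.$$

*At every iteration $I_{x_k}$ is the set of active constraints, it has at most two elements, and $x_{k+1}=x_k+Dd$.*

*Proof.* Let

$$X=\{x\mid\langle a_n,x-Z_n\rangle\le0,\ n\ge0\}.$$

By Lemma 4b), $X$ contains $0$ and the polygon. For a large integer $M\ge2\mu^2$, put

$$M_n=M^{n+1},\qquad g_n=\frac{G_n}{M_n},\qquad s_n=\frac{\langle BU_n,U_n\rangle}{M_n^2},\qquad t_n=\frac{\mu^{2n}}{M_n},$$

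$$V_n=\sum_{j\ge n}(M_j-\tfrac14)s_j,\qquad\ell_n(x)=V_n+\langle g_n,x-Z_n\rangle.$$

With constants independent of $M$ as well as $n$,

$$V_n\asymp M_ns_n\asymp t_n,\qquad\|g_n\|\le K\mu^n/M_n,\qquad\|g_n\|^2\le Ks_n. \tag{14}$$

We have $t_{n+1}/t_n=\mu^2/M$, and $s_n$ is decreasing when $M$ is large. Since $\langle g_n,U_n\rangle=-M_ns_n$,

$$\ell_n(Z_{n+1})=V_{n+1}-s_n/4.$$

The iterates on the $n$th edge will be the points

$$x=Z_{n+1}-\frac{i}{M_n}U_n,\qquad i=M_n,M_n-1,\dots,1. \tag{15}$$

At such a point,

$$\ell_n(x)=V_{n+1}+(i-\tfrac14)s_n. \tag{16}$$

*The objective.* We claim that, if $M$ is large, then at every point (15)

$$\ell_n(x)-\ell_j(x)\ge\tfrac14s_{\min\{n,j\}}\qquad(j\ne n). \tag{17}$$

For $j\ge n+2$, (14) gives $\ell_j(x)\le Kt_j\le V_{n+1}$. For $j=n+1$, it gives

$$\ell_{n+1}(x)\le V_{n+1}+Kit_{n+1}/M_n\le V_{n+1}+is_n/2.$$

In both cases (17) follows from (16).

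To treat $j<n$, note that Lemma 4c) implies, for every $j$,

$$\ell_j(y)\le V_{j+1}-ct_j\le-s_j\qquad\text{for }y\in\{0,Z_{j+2},Z_{j+3},\dots\}. \tag{18}$$

If $j\le n-2$, this applies at both ends of the edge and gives (17). If $j=n-1$, the difference $\ell_n-\ell_{n-1}$ equals $s_{n-1}/4$ at $Z_n$. By (18) it is at least $s_{n-1}-s_n/4$ at $Z_{n+1}$. This proves (17). Fix $M$ accordingly.

By (18), $\ell_j(0)\le0$. By (14), $\langle g_n-g_j,g_n\rangle\le Ks_{\min\{n,j\}}$. For large $L$, therefore, (16) and (17) show that $\ell_n$ is positive and maximal at $x-g_n/L$. Lemma 2 gives a function $f$, minimized at $0$, that satisfies (11) at all the points (15). We also take $L$ large enough that $\|g_n\|^2/(2L)\le s_n/4$.

*The active sets.* At a point (15), constraint $n$ is active, and constraint $n-1$ is active exactly when $x=Z_n$ and $n\ge1$. By Lemma 4b), every remaining constraint has slack at least $c\mu^n/M_n$. On the other hand,

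$$\varepsilon(x)\le\vartheta\|g_n\|\le K\vartheta\mu^n/M_n.$$

Since $\|a_j\|\asymp1$, there is a $\vartheta_0>0$ such that $I_x$ is the active set for all $\vartheta\le\vartheta_0$.

*The iteration.* By Lemma 4d), $W_n\in C_x$. The vector $a_n$ lies in the polar cone and is orthogonal to $W_n$. Hence

$$d=W_n/M_n,\qquad d^+=(\mu-1)\mu^na_n/M_n.$$

The cone $F_x$ is either $a_n^\perp$ or a half space in $a_n^\perp$, so $\Gamma_x=a_n^\perp$. By (4), $Dd=U_n/M_n$. This vector lies in $F_x$ by Lemma 4b), so $u=Dd$.

The point $x+u$ is feasible, and $d^+$ is normal to $X$ there. Thus $x(1)=x+u$ and $Q(1)=s_n$. By (11) and (16), the cost decreases by $s_n$ if $i>1$. If $i=1$, it decreases by at least

$$\tfrac34s_n-\|g_n\|^2/(2L)\ge s_n/2.$$

Since $\sigma<1/2$, the unit step is accepted. Starting at $Z_0$, the method therefore visits the points (15) in order.

On the $n$th edge we have $k+1\asymp M^n$, $\|x_k\|\asymp\mu^n$ and $V_{n+1}\le f(x_k)\le V_n$. The result follows with

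$$\gamma=1-\frac{2\log\mu}{\log M}.\qquad\text{Q.E.D.}$$

## 5. Consequences and variations

The three propositions identify the fixed pairs of metrics for which the classical guarantees hold.

**PROPOSITION 4.** *Let $H$ be infinite dimensional, and fix $B$, $\beta$ and $\sigma$. The following are equivalent.*

a) *$B=I$.*

b) *The iterates are bounded for every problem satisfying* (A), *every representation of $X$, every starting point and every tolerance* (3).

c) *$\Delta_k=O(1/k)$ for all the same data.*

*Proof.* Proposition 1 shows that a) implies b) and c). If $B$ is not a multiple of $I$, both fail by Proposition 3. If $B=\lambda^{-1}I$ with $\lambda\ne1$, embed $L^2(0,2)$ isometrically in $H$. Extend the objective and constraints of Proposition 2 so that they do not depend on the orthogonal complement. The iterates are unchanged, so again both fail. Q.E.D.

The sequences constructed above have no limit points, even in the weak topology. The conclusion of [5, Proposition 2] is therefore true but empty for them.

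**Finite dimensional polyhedra.** Fix $\varrho>-1$ with $\varrho\ne0$. Apply Proposition 3 in $\ell^2$ to $B=I+\varrho\langle v,\cdot\rangle v$, where $\|v\|=1$. In the notation of Appendix B, $v$ lies in the span of $p$ and $q$. So the span of $p,q,\bar e,e_0,\dots,e_{n+m}$ is invariant under $B$. It has dimension $N=n+m+4$ and contains the first $n$ edges, together with their normals and gradients.

Restrict $f$ to this subspace and keep the first $n$ constraints. The first $M^n$ iterations are unchanged. Thus, for $\vartheta\le\vartheta_0$ and all large $N$, there is a problem in $R^N$ with fewer than $N$ linear constraints on which

$$\Delta_k\ge ck^{-\gamma}\qquad\text{for }1\le k\le M^{N-m-4}.$$

Here $c$, $\gamma$, $m$, $M$, $L$ and $\|x_0-x^*\|$ do not depend on $N$. In any estimate $\Delta_k\le K_N/k$ for these problems, $K_N$ must grow exponentially with $N$.

**The orthant.** For $\lambda>1$, any finite number of iterations in Proposition 2 can be reproduced on a finite dimensional orthant, with its coordinate constraints and with $\vartheta=1$. The iterates and gradients involved are constant on the cells of a finite partition. Restrict $f$ to the span of the normalized indicators of these cells. The gradients and residuals at the iterates are unchanged. If the partition is fine enough, every coordinate of each of these iterates is at most $\varepsilon(x_k)$, so the steps are unchanged too.

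**The tolerance $\vartheta=1$.** In Proposition 3, replace $B$ by $sB$ and $f$ by $sf$. The steps $Dd$ are unchanged, both sides of (5) are multiplied by $s$ at the unit step, and the bound on $\varepsilon(x)$ is multiplied by $s$. The conclusion therefore holds with $\vartheta=1$ for the metric $sB$ whenever $0<s\le\vartheta_0$.

We have not proved Proposition 3 with $\vartheta=1$ for every nonproportional pair, and we do not claim that its exponent is sharp. We also do not know whether the factor $2$ in $\nu$ is needed for general convex sets.

## Appendix A

*Proof of Lemma 3.* Put $h_0=T^{-2}$. Given $h=h_k$, define

$$N_k=(1+h)^2+h^2T^2,\qquad\varphi_k=1+h-ht,\qquad\chi_k=1+h-ht^2,$$

$$\pi_k=\frac{N_k}{N_k+2ht(1+h)},\qquad\theta_k=\pi_k(1+h+ht),\qquad h_{k+1}=\frac{h\chi_k}{N_k}.$$

We omit the index where no confusion can arise. The sequence $h_k$ is positive and decreasing, and

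$$0<\chi\le\varphi\le\theta\le1+h. \tag{A.1}$$

Indeed, $\theta-\varphi$ has the sign of $N-(1+h)\varphi\ge0$, and $1+h-\theta$ has the sign of $(1+h)^2-h^2T^2\ge0$.

Regard $(0,1)$ as a probability space. We construct events $\Omega_0\supset\Omega_1\supset\cdots$ and random signs $\xi_k\in\{-1,1\}$. Let $\Omega_0$ have probability $1/2$, and let $\mathcal F_k$ be generated by $\Omega_0,\dots,\Omega_k$ and $\xi_0,\dots,\xi_{k-1}$. Given $\mathcal F_k$, the sign $\xi_k$ has mean $t/T$ on $\Omega_k$ and mean $-t/T$ off $\Omega_k$. Given $\mathcal F_k$ and $\xi_k$, a point of $\Omega_k$ belongs to $\Omega_{k+1}$ with probability $\pi_k$. Define

$$y_0=1,\qquad y_{k+1}=(1+h_k+h_kT\xi_k)y_k,\qquad v_k=\frac{h_k}{\bar\lambda}(1-T\xi_k)y_k,$$

$$V_k=h_k\|y_k\|^2/\bar\lambda,\qquad s_k=h_kV_k.$$

The functions $y_k$ and $v_k$ are simple, and $y_k>0$. The identity $y_{k+1}=y_k-\psi(v_k)$ follows from

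$$\bar\lambda\,\frac{T+1}{T-1}=\lambda_2,\qquad\bar\lambda\,\frac{T-1}{T+1}=\lambda_1.$$

*Parts* a), b) *and* d). The conditional second moment of $y_{k+1}/y_k$ is $N+2ht(1+h)$ on $\Omega_k$ and $N-2ht(1+h)$ off $\Omega_k$. By induction and the choice of $\pi_k$,

$$E[y_k^21_{\Omega_k}]=\tfrac12\|y_k\|^2,\qquad\|y_{k+1}\|^2=N_k\|y_k\|^2. \tag{A.2}$$

Hence $E[\xi_ky_k^2]=0$ and $V_{k+1}=\chi_kV_k$. The identities in b) follow by substitution, and $V_k$ and $s_k$ are decreasing.

The difference $1/h_{k+1}-1/h_k$ is at least $2$ and equals $t^2+1+O(h_k)$. Therefore $1/h_k=(t^2+1)k+O(\log k)$, and

$$h_k=\frac1{(t^2+1)k}+O\left(\frac{\log k}{k^2}\right).$$

Since $\chi_k=1-(t^2-1)h_k$, part d) follows.

Because $1-\pi_k\asymp1/k$, almost every point eventually leaves $\Omega_k$. Off $\Omega_n$, the sequence $(y_k)_{k\ge n}$ is a nonnegative supermartingale, since $\varphi_k<1$. It is therefore bounded almost surely. This completes a).

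*Part* c). For a simple function $Y$, put

$$S_i=E[Yy_i],\qquad A_i=E[Yy_i1_{\Omega_i}],\qquad J_i=(1+t)S_i-2tA_i.$$

If $Y$ is $\mathcal F_i$-measurable, then

$$S_{i+1}=\varphi_iS_i+2h_itA_i,\qquad A_{i+1}=\theta_iA_i,\qquad\langle Y,v_i\rangle=h_iJ_i/\bar\lambda. \tag{A.3}$$

*Case 1* ($j>k$). Take $Y=y_k$. By (A.2), $2A_k=S_k$. The inequalities $0\le2A_i\le S_i$ persist for $i\ge k$, because they imply

$$S_{i+1}\ge2(1+h)A_i\ge2A_{i+1}\ge0.$$

Thus $J_i\ge2A_i\ge0$. Using $\theta\ge\varphi$, we obtain

$$J_{i+1}\le\varphi J_i+2ht(1+t)A_i\le(1+h+ht^2)J_i.$$

Since $\chi(1+h+ht^2)\le(1+h)^2\le N$, the sequence $h_iJ_i$ is nonincreasing. Therefore $\langle v_j,y_k\rangle\le V_k$. Together with $\|v_j\|\le\|v_k\|$, this gives c).

*Case 2* ($j<k$). Take $Y=v_j$. Then $S_j=V_j$ and $2A_j=(1-t)V_j$. Relations (A.3) hold for $i>j$. For $i=j$, the first two hold with $\le$ in place of equality, because $1-T\xi_j$ and $1+h_j+h_jT\xi_j$ have nonpositive conditional covariance.

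We claim that for all $i\ge j$,

$$A_i\le0,\qquad2A_i+(t-1)S_i\le0. \tag{A.4}$$

This holds for $i=j$. If it holds for $i$, then (A.1) gives

$$S_{i+1}\le\big(\varphi-ht(t-1)\big)S_i=\chi S_i,\qquad A_{i+1}\le\theta A_i\le\chi A_i,$$

so it holds for $i+1$. The first of these inequalities also shows that $S_k\le V_k$.

By (A.3) and (A.4), $\langle v_j,v_k\rangle\ge(1+t)h_kS_k/\bar\lambda$. Hence, for $L\ge(1+t)h_0/\bar\lambda$,

$$\langle v_j,y_k-v_k/L\rangle\le\left(1-\frac{(1+t)h_k}{\bar\lambda L}\right)S_k\le\max\{S_k,0\}\le V_k.\qquad\text{Q.E.D.}$$

## Appendix B

*Proof of Lemma 4.* Choose a unit vector $p$ that is not an eigenvector of $B$. Let $q$ be the unit vector along $Bp-\langle Bp,p\rangle p$. Then $q\perp p$, and the numbers $b_1=\langle Bp,p\rangle$ and $b_2=\langle Bp,q\rangle$ are positive.

Choose unit vectors $\bar e,e_0,e_1,\dots$ successively, each orthogonal to all vectors chosen before it (including $p$ and $q$) and to their images under $B$. After passing to a subsequence, $\langle Be_i,e_i\rangle$ converges to some $b>0$.

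For an integer $m\ge1$, put $\delta=1/(m+1)$ and

$$w_n=\binom{2m}{m}^{-1/2}\sum_{i=0}^m\binom mi e_{n+i},\qquad\rho_i=\binom{2m}{m+i}\Big/\binom{2m}{m}.$$

By Vandermonde's identity, $\langle w_n,w_j\rangle=\rho_{|n-j|}$. We have $\rho_0=1$, $\rho_1=1-\delta\ge1/2$, and $\rho_i=0$ for $i>m$. Moreover,

$$\rho_i-\rho_{i+1}=\frac{2i+1}{m+i+1}\rho_i\ge2\delta\rho_i\qquad(i\ge1). \tag{B.1}$$

Set

$$A=\sqrt{\frac{b\delta}{8b_1}},\qquad\tau=\frac{Ab_2}{2+\rho_1}.$$

Since $\tau$ is of order $\sqrt\delta$, we can fix $m$ so large that

$$\tau\ge3b\delta. \tag{B.2}$$

Let $\eta>0$ be small and put $\mu=1+\eta$. Discard finitely many $e_i$ and renumber, so that $|\langle Be_i,e_i\rangle-b|\le\eta$ for all $i$. Define

$$z_n=w_n+\bar e+(-1)^nAp,\qquad Z_n=\mu^nz_n,\qquad u_n=\mu z_{n+1}-z_n=\mu^{-n}U_n.$$

Let $a_n$ be the projection on $u_n^\perp$ of

$$a_n^0=w_n+w_{n+1}-\bar e-(-1)^nq.$$

Below, $\approx$ denotes equality up to $O(\eta)$, uniformly in all indices. We have

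$$u_n\approx w_{n+1}-w_n-2(-1)^nAp.$$

The right side has fixed positive norm and is orthogonal to $a_n^0$. Hence $a_n\approx a_n^0$. Part a) follows, since the $z_n$ are bounded and $\langle\bar e,x\rangle\ge\mu^n$ on the $n$th edge.

*Part* b). By construction $\langle a_n,U_n\rangle=0$. Also

$$\langle a_n,z_j\rangle\approx\rho_{|j-n|}+\rho_{|j-n-1|}-1.$$

The right side equals $\rho_1>0$ for $j=n$, which settles the case $y=0$. It is at most $\rho_1-(1-\rho_2)$ for $j\notin\{n,n+1\}$, and it equals $-1$ for $|j-n|>m+1$. Now

$$\mu^{-n}\langle a_n,Z_n-Z_j\rangle=\langle a_n,z_n\rangle-\mu^{j-n}\langle a_n,z_j\rangle.$$

If $|j-n|\le m+1$, then $\mu^{j-n}\approx1$. Otherwise $\langle a_n,z_j\rangle<0$. In both cases the expression is bounded below by a positive constant for small $\eta$.

*Part* c). We have $\langle a_n,Bu_n\rangle\approx2Ab_2$ and $\|a_n\|^2\approx4+2\rho_1$. Therefore

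$$\mu^{-n}W_n\approx Bu_n-\tau a_n,\qquad\mu^{-n}G_n\approx\tau a_n-Bu_n. \tag{B.3}$$

For $i\ge0$, it follows that $\mu^{-n}\langle G_n,z_{n+1+i}\rangle\approx\Phi_i$, where

$$\Phi_i=\tau(\rho_i+\rho_{i+1}-1)-b(\rho_i-\rho_{i+1})-(-1)^ib\delta/4.$$

By (B.2),

$$\Phi_0=\tau\rho_1-5b\delta/4\ge b\delta/4,$$

which settles the case $y=0$. For $i\ge1$, (B.1) and (B.2) give

$$\Phi_0-\Phi_i\ge\tau(1-\rho_i)+2b\delta\rho_i-3b\delta/2\ge b\delta/2.$$

For $1\le i\le m$ we have $\mu^{i+1}\approx1$, so

$$\mu^{-2n}\langle G_n,Z_{n+1}-Z_{n+1+i}\rangle\approx\Phi_0-\Phi_i.$$

For $i>m$ we have $\Phi_i\le-\tau+b\delta/4<0$. Then $\langle G_n,Z_{n+1+i}\rangle<0$, and the bound for $y=0$ applies. This proves c) for small $\eta$.

*Part* d). By (B.3),

$$\mu^{-n}\langle a_{n-1},W_n\rangle\approx-b(1-\rho_2)-2Ab_2-\tau(1+2\rho_1+\rho_2).$$

The right side is a negative constant, so d) also holds for small $\eta$. Q.E.D.
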